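# Confidence Bands for Regression Curves and their Derivatives: the Exact Bandwidth Range for Consistent Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous confidence bands for the $j$th derivative of a regression curve, estimated by local likelihood with degree $p$ and bandwidth $h$. The curve lies in a Hölder ball of known order $s$, where $j<s\le p+1$. The classical limit theorem for these bands needs the undersmoothing condition $nh^{2s+1}\log n\to0$. We assume a regular one-parameter likelihood, a scalar covariate, an interior interval and a bandwidth between two suitable powers of $n$. We prove that the distribution of the maximal studentized deviation, bias included, can be estimated uniformly consistently over every such ball if and only if

$$nh^{2s+1}=o\Big(\min\Big\{\log n,\ \frac{(\log n)^{5(s-j)-1}}{(\log\log n)^{4(s-j)}}\Big\}\Big).$$

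Throughout this range the double exponential limit holds with a data-driven centering, and it gives bands with asymptotically exact coverage. The construction extends to multiparameter likelihoods and to smooth unbiased estimating equations.

*Key Words:* Bias; Confidence band; Gaussian extremes; Local estimating equations; Local likelihood; Polynomial approximation; Undersmoothing.

*AMS subject classifications.* Primary 62G15; secondary 62E20, 62G09.

*Short title.* Bandwidth range for confidence bands

## 1 Introduction

Local polynomial fitting estimates a curve and its derivatives in likelihood models (Aerts and Claeskens, 1997) and in models given by estimating equations (Carroll, Ruppert and Welsh, 1998). Simultaneous bands for these estimators are due to Claeskens and Van Keilegom (2003), who built on Bickel and Rosenblatt (1973) and Härdle (1989). Their Theorem 2.2 gives a double exponential limit for the maximal studentized deviation $T_n$. Their Theorem 2.3 shows that a bootstrap reproduces this limit, and their Theorem 3.1 covers estimating equations. For a curve of smoothness $s$, their condition on the bias is

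$$nh^{2s+1}\log n\to0.\tag{1.1}$$

It excludes the bandwidth of order $n^{-1/(2s+1)}$, which is optimal for mean squared error.

The approximation of the stochastic part of such statistics has since been sharpened considerably; see Chernozhukov, Chetverikov and Kato (2014), Chernozhukov, Chetverikov, Kato and Koike (2026), and Cattaneo, Masini and Underwood (2026). The bias is usually handled in one of three ways. The first is undersmoothing (Neumann and Polzehl, 1998; Giné and Nickl, 2010). The second is bias correction (Eubank and Speckman, 1993; Xia, 1998; Calonico, Cattaneo and Farrell, 2018; Cheng and Chen, 2019), which relies on more smoothness than the bandwidth is tuned to. The third is to widen the band by a bound on the bias (Knafl, Sacks and Ylvisaker, 1985; Bull, 2012), which gives an inequality for the coverage. Bull (2012) also has an asymptotically exact band, but it is undersmoothed and loses a logarithmic factor in width. Hall and Horowitz (2013) keep the optimal bandwidth and obtain pointwise coverage at most points.

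In this paper the bias is left in the statistic, and we determine how large it may be. Put $\gamma=s-j$ and

$$r_n=\min\{\log n,\ (\log n)^{5\gamma-1}(\log\log n)^{-4\gamma}\}.$$

Under the regularity conditions of Section 4, we show that (1.1) can be replaced by

$$nh^{2s+1}=o(r_n)\tag{1.2}$$

if the centering constant in the limit theorem is estimated. The estimator and its standard error are unchanged, and no bound on the Hölder constant is needed. We also show that (1.2) is necessary: beyond it, no method estimates the distribution of $T_n$ uniformly consistently over every ball.

For $s=p+1$, the condition $nh^{2p+3}\log n\to0$ thus becomes $nh^{2p+3}/\log n\to0$ for every $j\le p$. For rougher curves there are two transitions. The threshold is $\log n$ exactly when $\gamma>2/5$, and it admits the mean squared error optimal bandwidth exactly when $\gamma>1/5$.

The exponents have the following explanation. Measure distance in bandwidths and height in standard errors, and let $u\asymp(\log n)^{1/2}$. A high peak of the noise has width $1/u$, and a bias of height $1/u$ already affects the coverage. A Hölder ball allows $N\asymp(nh^{2s+1}u^{2-2\gamma})^{1/(2\gamma)}$ bumps of that height under one peak. Deciding whether any of them is present takes a polynomial of degree $N^{1/2}$. By averaging along the curve one can estimate polynomials of degree up to about $\log n/\log\log n$. Equating the two degrees gives the second term of $r_n$. The first term marks the point where a single bump can dominate $T_n$.

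Several ideas are borrowed. Polynomial approximation and moment matching for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2019). Removing Gaussian noise by adding imaginary noise is the device of Stefanski (1989). The degree $N^{1/2}$ is that of the OR function (Nisan and Szegedy, 1994). Our approximating polynomials are modelled on quantum search (Grover, 1996; Dürr and Høyer, 1996), through the link with polynomials in Beals et al. (2001). Their recursion combines the repeated verification of Høyer, Mosca and de Wolf (2003) with the partial amplification of Aaronson and Ambainis (2005). The proofs themselves use no quantum theory.

Section 2 states the results for one-parameter models, and Section 3 gives consequences and extensions. Conditions and proofs are collected in Section 4. The results are asymptotic, and we make no claim about convergence rates or performance in small samples.

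## 2 Main Results for One-Parameter Models

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate has density $f_X$, and given $X=x$ the response has density $f(y;\theta(x))$, with $f$ known. Write $\psi(y;\vartheta)=\partial\log f(y;\vartheta)/\partial\vartheta$, and let $I(\vartheta)$ be the Fisher information. Bands are formed over $B=[0,1]$, which lies in the interior of a compact interval $B_0$.

Fix integers $0\le j\le p$ and a number $s\in(j,p+1]$. Let $s_0$ be the largest integer strictly below $s$. The ball $\Sigma(s,L)$ consists of the curves that map $B_0$ into a fixed compact interval $\Theta_0$ and satisfy

$$|\theta^{(s_0)}(x)-\theta^{(s_0)}(x')|\le L|x-x'|^{s-s_0},\qquad x,x'\in B_0.$$

We write $\theta_j=\theta^{(j)}/j!$, $h=h_n$ and $u=(-2\log h)^{1/2}$. The supremum norm is $\|\cdot\|$.

For a bandwidth $g$, put $v_i=(X_i-x)/g$ and $U(v)=(1,v,\dots,v^p)^t$. The local likelihood equations for $a=(a_0,\dots,a_p)^t$ are

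$$S(a)=\frac1{ng}\sum_{i=1}^nK(v_i)U(v_i)\,\psi(Y_i;a^tU(v_i))=0.\tag{2.1}$$

Their solution $\hat a$ gives $\hat\theta_j(x;g)=g^{-j}\hat a_j$. At $g=h$, let $\hat V(x)$ be the diagonal entry with index $j$ of the sandwich matrix $B_n^{-1}K_n(B_n^{-1})^t$, where

$$B_n=S'(\hat a),\qquad K_n=\frac1{nh}\sum_{i=1}^nK^2(v_i)\,\psi^2(Y_i;\hat a^tU(v_i))\,U(v_i)U(v_i)^t.$$

The statistic of interest and its distribution function are

$$T_n=\sup_{x\in B}\,(nh^{2j+1})^{1/2}\hat V(x)^{-1/2}|\hat\theta_j(x;h)-\theta_j(x)|,\qquad F_{n,\theta}(c)=P_\theta(T_n\le c).$$

### 2.1 Gaussian Approximation

Let $N_p=\int KUU^t$, and let $K_{jp}(v)=K(v)\{N_p^{-1}U(v)\}_j$ be the equivalent kernel. Define

$$w=\frac{K_{jp}}{(\int K_{jp}^2)^{1/2}},\qquad C_j=\int(w')^2,\qquad V(x)=\frac{\int K_{jp}^2}{f_X(x)I(\theta(x))},$$

$$b(x;g)=g^{-j}\int K_{jp}(v)\theta(x+gv)\,dv-\theta_j(x).$$

We use the bandwidths $2^{-l}h$ for $0\le l\le k=\lceil3\gamma^{-1}\log_2u\rceil$. For $0\le t\le1/h$ and a Wiener process $W$, put

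$$\begin{aligned}
\zeta_l(t)&=(nh^{2j+1})^{1/2}\hat V(ht)^{-1/2}\{\hat\theta_j(ht;2^{-l}h)-\theta_j(ht)\},\\
\beta_l(t)&=(nh^{2j+1})^{1/2}V(ht)^{-1/2}\,b(ht;2^{-l}h),\\
Z_l(t)&=2^{l(j+1)}\int w(2^l(v-t))\,dW(v).
\end{aligned}$$

Thus $T_n=\|\zeta_0\|$. Let $\gamma_*=\min(\gamma,0.41)$.

**Lemma 2.1** *Assume (H) and (R0)–(R3). Let $L_n$ be bounded, with $M_n=L_n(nh^{2s+1})^{1/2}\le\log n$. There are constants $C,\epsilon>0$ such that, for $\theta\in\Sigma(s,L_n)$ and $l\le k$,*

$$\|\beta_l\|\le CM_n2^{-l\gamma},\qquad|\beta_l(t)-\beta_l(t')|\le CM_n|t-t'|^{\gamma_*}.\tag{2.2}$$

*On a suitable probability space, with probability tending to one uniformly in $\theta$,*

$$\max_{l\le k}\|\zeta_l-Z_l-\beta_l\|\le n^{-\epsilon}.\tag{2.3}$$

### 2.2 The Maximal Deviation in the Presence of Bias

For a continuous function $\beta$ on $[0,1/h]$ and a level $c$, let $q_\pm(t)=\exp[-\{c\mp\beta(t)\}^2/2]$ and

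$$\Lambda(c)=\frac{C_j^{1/2}}{2\pi}\sum_\pm\int_{\mathbb R}\max_{0\le t'\le1/h}\Big\{q_\pm(t')\,e^{-C_ju^2(t'-t)^2/2}\Big\}\,dt.\tag{2.4}$$

This has the form of the exponent measure of a max-stable process with Gaussian profile; see Kabluchko, Schlather and de Haan (2009). The next lemma uses the double sum method (Pickands, 1969; Piterbarg, 1996). Related results for processes with a trend are in Bai, Dębicki, Hashorva and Ji (2018). Here we need uniformity over all continuous trends.

**Lemma 2.2** *Assume (R0) and $h\to0$. Let $\beta$, which may depend on $n$, be continuous with $\|\beta\|=o(u)$. For large $n$, the equation $\Lambda(c)=2$ has a unique solution $z_n$ in $[u/2,2u]$, and $|z_n-u|\le\|\beta\|+O(1/u)$. For every real $z$,*

$$\Lambda(z_n+z/u)\to2e^{-z},\qquad P(\|Z_0+\beta\|\le z_n+z/u)\to\exp(-2e^{-z}).$$

Let $z_n(\theta)$ denote the solution for $\beta=\beta_0$.

**Theorem 2.1** *Assume (H), (R0)–(R3) and $nh^{2s+1}=o(\log n)$. For every $L$ and $z$, uniformly in $\theta\in\Sigma(s,L)$,*

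$$P_\theta[u\{T_n-z_n(\theta)\}\le z]\to\exp(-2e^{-z}).$$

The centering of Claeskens and Van Keilegom (2003) is $z_{nj}=u+u^{-1}\log\{C_j^{1/2}/(2\pi)\}$. The following corollary recovers their limit and shows that their centering cannot be kept for larger bandwidths.

**Corollary 2.1** *Assume (H) and (R0)–(R3), and let $L>0$.*

*(i) Under (1.1), $u\{z_n(\theta)-z_{nj}\}\to0$ uniformly over $\Sigma(s,L)$.*

*(ii) If $nh^{2s+1}\log n\to\infty$, there are $\theta_n\in\Sigma(s,L)$ under which $u(T_n-z_{nj})\to\infty$ in probability.*

### 2.3 Bootstrap Confidence Bands

To estimate $z_n(\theta)$ we replace the integrand of (2.4) by a polynomial in the bias. The maximum is handled by the following lemma. The absence of a factor $\log H$ in the degree is what makes (1.2) exact.

**Lemma 2.3** *Let $0<\gamma_*\le0.41$, $H\ge1$ and $0<\varepsilon\le1$. Let $\mathcal H$ be the set of functions $y$ on $[0,1]$ with $|y(v)-y(v')|\le H|v-v'|^{\gamma_*}$. There are an equispaced grid $\mathcal G$ of at most $C(H/\varepsilon)^{1/\gamma_*}$ points and polynomials $\pi_v$, $v\in\mathcal G$, in the values of $y$ on $\mathcal G$, with the following properties. Their degree is at most $C\varepsilon^{-3/2}(H/\varepsilon)^{1/(2\gamma_*)}$, and for all $y\in\mathcal H$,*

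$$\pi_v(y)\ge0,\qquad\sum_v\pi_v(y)=1,\qquad\sum_{v:\,y(v)<\max y-\varepsilon}\pi_v(y)\le\varepsilon.$$

*The constant $C$ depends only on $\gamma_*$.*

Suppose that (1.2) holds. Choose numbers $\bar M=\bar M_n$ and integers $D=D_n$ such that

$$nh^{2s+1}=o(\bar M^2),\qquad\bar M^2=o(r_n),\qquad1+u\bar M=o(D),\qquad D=o(u^2).\tag{2.5}$$

Put $H=1+2C_jR^2+2R\bar Mu^{1-\gamma_*}$, where $R=R_n\ge1$ tends to infinity so slowly that

$$R^2(1+\bar M)=o(u),\qquad R^{3/2}(RH)^{1/(2\gamma_*)}=o(\log n/\log\log n).\tag{2.6}$$

Such a sequence exists because (2.6) holds for each fixed $R$. For $\gamma\le2/5$, its second part follows from $\bar M^2=o(r_n)$. For $\gamma>2/5$, it follows from $\bar M=o(u)$ and $(2-\gamma_*)/(2\gamma_*)<2$. None of these choices involves $L$. Take $\mathcal G$ and $\pi_v$ from Lemma 2.3 with $\varepsilon=1/R$.

Let $Q_c(x_1,\dots,x_k)$ be the sum of the coefficients of $z^0,\dots,z^D$ in the power series of

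$$z\mapsto\exp\Big\{-\tfrac12\Big(c-\sum_{l=1}^kz^lx_l\Big)^2\Big\}.$$

Write $t_v=t+(2v-1)R/u$ and $\varpi(v)=C_jR^2(2v-1)^2/2$. For a vector of functions $\mathbf d=(d_1,\dots,d_k)$, define

$$P_{c,t}(\mathbf d)=\sum_{v\in\mathcal G}\pi_v(y)\,e^{-\varpi(v)}Q_c(\mathbf d(t_v)),\qquad y(v)=u\sum_{l=1}^kd_l(t_v)-\varpi(v).\tag{2.7}$$

This is a polynomial in finitely many values of $\mathbf d$, so it is also defined for complex arguments.

The differences $\hat d_l=\zeta_{l-1}-\zeta_l$ are observable, since $\theta_j$ cancels. Their noise is resampled by $G_l^*=Z_{l-1}^*-Z_l^*$, where the $Z_l^*$ are built from a Wiener process independent of the data. With $\mathrm i^2=-1$ and $E^*$ denoting expectation given the data, let

$$\hat\Lambda(c)=\frac{C_j^{1/2}}{2\pi}\sum_\pm\int_1^{1/h-1}E^*P_{c,t}(\pm\hat{\mathbf d}+\mathrm i\mathbf G^*)\,dt.$$

This is real because $\mathbf G^*$ is symmetric. Let $\hat z_n$ be the smallest multiple $c$ of $u^{-2}$ in $[u/2,2u]$ with $\hat\Lambda(c)\le2$, and put $\hat z_n=2u$ if there is none.

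**Theorem 2.2** *Assume (H), (R0)–(R3) and (1.2). For every $L$, uniformly in $\theta\in\Sigma(s,L)$, we have $u\{\hat z_n-z_n(\theta)\}\to0$ in probability, and for every $z$,*

$$P_\theta\{u(T_n-\hat z_n)\le z\}\to\exp(-2e^{-z}).$$

Taking $z=x_\alpha=-\log\{-\frac12\log(1-\alpha)\}$ gives the band.

**Corollary 2.2** *Under the conditions of Theorem 2.2, the band*

$$j!\,\hat\theta_j(x;h)\ \pm\ j!\,(\hat z_n+x_\alpha/u)\{\hat V(x)/(nh^{2j+1})\}^{1/2},\qquad x\in B,$$

*contains $\theta^{(j)}$ with probability tending to $1-\alpha$, uniformly over $\Sigma(s,L)$ for every $L$.*

### 2.4 Necessity of the Bandwidth Condition

Nominal coverage alone can always be reached by tossing a coin between an empty band and an infinite one. A meaningful converse must concern consistency, the property that justifies a bootstrap.

**Theorem 2.3** *Assume (H) and (R0)–(R3), and fix $\alpha\in(0,1)$. The following statements are equivalent.*

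*(a) $nh^{2s+1}=o(r_n)$.*

*(b) For every $L$ there are estimators $\hat F_n$ such that $\|\hat F_n-F_{n,\theta}\|\to0$ in probability, uniformly over $\Sigma(s,L)$.*

*(c) For every $L$ there are data-dependent critical values $\hat c_n$ such that $F_{n,\theta}(\hat c_n)\to1-\alpha$ in probability, uniformly over $\Sigma(s,L)$.*

The procedures in (b) and (c) may use $s$, $L$ and $f_X$.

## 3 Applications and Extensions

### 3.1 Optimal Bandwidths

Suppose that (R2) holds with $\lambda>2+1/s$, so that (H) admits bandwidths $n^{-1/(2s+1)+o(1)}$. By Theorem 2.3, the band with $h\asymp n^{-1/(2s+1)}$ can be calibrated consistently over every ball if and only if $s-j>1/5$.

The band of Corollary 2.2 has width of order $\{\log n/(nh^{2j+1})\}^{1/2}$. If $s-j>2/5$, this can be made to exceed the optimal uniform rate $(\log n/n)^{(s-j)/(2s+1)}$ of Stone (1982) by a factor that diverges as slowly as we wish. Under (1.1), that factor must grow faster than $(\log n)^{(2j+1)/(2s+1)}$.

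### 3.2 Multiparameter Likelihood and Other Estimating Equations

Now let $\theta$ and $\psi$ be vectors of the same fixed dimension, with $E_x\psi(Y;\theta(x))=0$. Here $E_x$ denotes expectation given $X=x$. Put

$$A(x)=-E_x\,\partial\psi(Y;\theta(x))/\partial\vartheta,\qquad\Omega(x)=E_x\,\psi\psi^t(Y;\theta(x)).$$

In (2.1) and in $K_n$, replace $U\psi$ by $U\otimes\psi$. For the $r$th component of $\theta$, let $\hat V$ be the corresponding diagonal entry of the sandwich matrix, and let

$$V=f_X^{-1}\{A^{-1}\Omega(A^{-1})^t\}_{rr}\int K_{jp}^2.$$

**Theorem 3.1** *Assume (H) and (1.2). Let $\mathcal P$ be a family of distributions on which (R0), (R1′), (R2′) and (R3) hold uniformly. Then the conclusions of Theorems 2.1 and 2.2 and Corollary 2.2 hold for the $j$th derivative of each component of $\theta$, uniformly over $\mathcal P$.*

Rejecting a specified curve when it leaves the band gives a lack of fit test of asymptotic level $\alpha$ in the same range of bandwidths.

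## 4 Regularity Conditions and Proofs

**Conditions**

**(H)** $n^{-a_1}\le h\le n^{-a_0}$ for constants $0<a_0<a_1<1-2/\lambda$, with $\lambda$ as in (R2).

**(R0)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$. On $B_0$, the density $f_X$ is Lipschitz and bounded away from zero.

**(R1)** $\Theta_0$ has positive length and lies in the interior of the parameter space. The densities $f(\cdot\,;\vartheta)$ have a common support, and $\psi$ is twice continuously differentiable in $\vartheta$. On $\Theta_0$ we have $E_\vartheta\psi=0$, and $I(\vartheta)=E_\vartheta\psi^2=-E_\vartheta\,\partial\psi/\partial\vartheta$ is positive and Lipschitz.

**(R2)** Let $\Psi_m$ be the supremum of $|\partial^m\psi(Y;\vartheta')/\partial\vartheta^m|$ over $|\vartheta'-\vartheta|\le\rho_0$. For some $\rho_0>0$ and $2<\lambda<\infty$, the expectation $E_\vartheta(\Psi_0^\lambda+\Psi_1^\lambda+\Psi_2)$ is bounded on $\Theta_0$.

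**(R3)** The solution of (2.1) that is used is the consistent one. That is, $\sup|\hat a^tU(v)-\theta(x)|\to0$ in probability, uniformly over the class of curves. The supremum is over $x\in B$, $|v|\le1$ and the bandwidths $2^{-l}h$, $l\le k$.

The proof of Lemma 2.1 shows that such a solution exists, so (R3) is automatic for strictly concave log likelihoods. For estimating equations we use the following versions.

**(R1′)** On $B_0$, the components of $\theta$ are bounded and satisfy the Hölder condition of $\Sigma(s,L)$. The function $\psi$ is twice continuously differentiable in $\vartheta$, and $E_x\psi(Y;\theta(x))=0$. The matrices $A$ and $\Omega$ and their inverses are bounded and Hölder continuous of order $\min(s,1)$.

**(R2′)** With $\vartheta=\theta(x)$, the expectation $E_x(\Psi_0^\lambda+\Psi_1^\lambda+\Psi_2)$ is bounded on $B_0$.

Compared with Claeskens and Van Keilegom (2003), we do not need $nh^2\to\infty$ or differentiability of the score in $y$. We do need a strict inequality for the exponent in (H). Their local constant case with two derivatives is covered here by taking $p=1$, which has the same equivalent kernel.

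Below, $C$ denotes large constants and $\kappa,\epsilon$ small positive constants, whose values may change. We write $\bar\Phi$ for the standard normal tail. Two published results are used.

* *Sakhanenko (1985).* Independent centered variables $\xi_i$ can be coupled with independent centered normal variables $\eta_i$ of the same variances so that, for $\lambda>2$, $E\max_m|\sum_{i\le m}(\xi_i-\eta_i)|^\lambda\le C_\lambda\sum_iE|\xi_i|^\lambda$.
* *Arratia, Goldstein and Gordon (1989, Theorem 1).* Suppose each of finitely many events $A_I$ is independent of the family of events outside a neighborhood $\mathcal N_I\ni I$. Then the probability that none occurs differs from $\exp\{-\sum P(A_I)\}$ by at most $b_1+b_2$. Here $b_1=\sum_I\sum_{I'\in\mathcal N_I}P(A_I)P(A_{I'})$ and $b_2=\sum_I\sum_{I'\in\mathcal N_I\setminus\{I\}}P(A_I\cap A_{I'})$.

**Proof of Lemma 2.1.** We work in the vector setting under (R1′) and (R2′), which follow from (R1) and (R2).

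Since $\int K_{jp}(v)v^m\,dv=1\{m=j\}$ for $m\le p$, integration by parts gives

$$b(x;g)=\int\bar K(v)\{\theta_j(x+gv)-\theta_j(x)\}\,dv.\tag{4.1}$$

Here $\bar K$ is Lipschitz, is supported on $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,p-j$. Taylor's formula yields $|b|\le CL_ng^\gamma$. If $\gamma\le1$, then $|b(x;g)-b(x';g)|\le CL_n|x-x'|^\gamma$. If $\gamma>1$, then $|\partial b/\partial x|\le CL_ng^{\gamma-1}$. As $V^{-1/2}$ is bounded and Hölder continuous of order $\min(s,1)\ge\gamma_*$, (2.2) follows.

For (2.3), let $g=2^{-l}h$ and $\rho=(ng)^{-1/2}\log n$, and note that $2^k\le(\log n)^C$. All bounds below hold uniformly in $x\in B$ and $l\le k$, with probability tending to one uniformly over the class.

*Step 1: local averages.* Let $\chi_x$ be uniformly bounded functions that vanish outside $[x-g,x+g]$ and satisfy $\|\chi_x-\chi_{x'}\|\le n^C|x-x'|^\epsilon$. For $\xi_i=\xi(X_i,Y_i)$, put $\bar\xi=(ng)^{-1}\sum\chi_x(X_i)\xi_i$. Then

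$$\begin{aligned}
\bar\xi-E\bar\xi&=O(n^{-\epsilon})&&\text{if }E_x|\xi|^{\lambda/2}\le C,\\
\bar\xi&=O(\rho)&&\text{if }E_x|\xi|^\lambda\le C\text{ and }E_x\xi=0.
\end{aligned}\tag{4.2}$$

To see this, truncate $\xi$ at $n^{2/\lambda+\epsilon}$ in the first case and at $n^{1/\lambda+\epsilon}$ in the second. With probability tending to one, no observation is affected. The mean changes by $O(n^{-\epsilon})$ and $O(n^{-1/2})$, respectively. By (H), $ng\ge n^{2/\lambda+4\epsilon}$ for small $\epsilon$. Bernstein's inequality on a polynomially fine net of points $x$ now gives (4.2).

*Step 2: linearization.* Let $a^0$ have entries $g^m\theta_m(x)$ for $m\le s_0$, and zero otherwise. Put $e(v)=\theta(x+gv)-\sum_ma_m^0v^m$. Then $|e(v)|\le CL_ng^s\le C\rho$ for $|v|\le1$. Write $\psi_i$ and $\dot\psi_i$ for $\psi$ and its derivative at $(Y_i;\theta(X_i))$.

Let $\tau=1/(\lambda-1)$. Near $\theta(X)$, the derivative of $\psi$ is Hölder continuous of order $\tau$ with constant $C\Psi_1^{1-\tau}\Psi_2^\tau$. By Hölder's inequality, this constant has a bounded conditional moment of order $\lambda/2$. With $J=N_p\otimes f_X(x)A(x)$, (4.2) therefore gives, for $d$ in a small fixed ball,

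$$S'(a^0+d)=-J+O(n^{-\epsilon}+|d|^\tau),$$

$$S(a^0)=\frac1{ng}\sum_iK(v_i)U(v_i)\otimes\psi_i+\int K(v)U(v)\otimes f_X(x)A(x)e(v)\,dv+O(n^{-\epsilon}\rho).$$

The integral arises from the term $-\dot\psi_ie(v_i)$. In particular, $S(a^0)=O(\rho)$.

Hence $d\mapsto d+J^{-1}S(a^0+d)$ is a contraction of a small fixed ball. Its unique fixed point is $O(\rho)$ and equals $J^{-1}S(a^0)+O(n^{-\epsilon}\rho)$. By (R3), it is $\hat a-a^0$. Reading off block $j$,

$$g^j\{\hat\theta_j(x;g)-\theta_j(x)-b(x;g)\}=\frac1{ng}\sum_iK_{jp}(v_i)\{f_X(x)A(x)\}^{-1}\psi_i+O(n^{-\epsilon}\rho).\tag{4.3}$$

Evaluating $\psi\psi^t$ at the fitted polynomial instead of at $\theta(X_i)$ changes it by at most $C\rho\Psi_0\Psi_1$. So (4.2) also gives $\hat V=V+O(n^{-\epsilon})$.

*Step 3: coupling.* Let $\ell(x)^t$ be row $r$ of $\{\int K_{jp}^2/V(x)\}^{1/2}\{f_X(x)A(x)\}^{-1}$. Put $\xi_i=\ell(X_i)^t\psi_i$, so that $E_x\xi^2=1/f_X(x)$. By (4.2), replacing $\ell(x)$ by $\ell(X_i)$ in the standardized form of (4.3) costs $O(g^{\min(s,1)}\rho)$. Therefore

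$$\zeta_l(t)-\beta_l(t)=2^{l(j+1)}(nh)^{-1/2}\sum_iw(2^l(X_i/h-t))\,\xi_i+O(n^{-\epsilon}).\tag{4.4}$$

Condition on the design, order the $X_i$ in $B_0$, and apply Sakhanenko's theorem. Summation by parts shows that replacing $\xi_i$ by $\eta_i$ in (4.4) costs $O\{n^{1/\lambda+\epsilon}(nh)^{-1/2}\}=O(n^{-\epsilon})$.

Partition $B_0$ into intervals of length $\Delta\asymp hn^{-\epsilon}$. By Bernstein's inequality, the conditional variance of the sum of the $\eta_i$ over each interval is $n\Delta\{1+O(n^{-\epsilon})\}$. Rescale these sums to have variance $\Delta/h$, and use them as the increments of $W$ over the intervals dilated by $1/h$. Complete $W$ with independent Gaussian variables and Brownian bridges.

Given the design, the difference between the Gaussian version of the sum in (4.4) and $Z_l(t)$ is a centered Gaussian process. Its variance is $O(n^{-\epsilon})$ because $w$ is Lipschitz. It is also Lipschitz in $L^2$, with constant $(\log n)^C$. Dudley's entropy bound gives (2.3), after decreasing $\epsilon$. □

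**Proof of Lemma 2.2.** On $[u/2,2u]$, the function $\Lambda$ is continuous and strictly decreasing. For $\beta=0$ it equals

$$\Lambda_0(c)=C_j^{1/2}\pi^{-1}\{1/h+O(1/u)\}e^{-c^2/2},$$

and in general

$$\Lambda_0(c+\|\beta\|)\le\Lambda(c)\le\Lambda_0(c-\|\beta\|).\tag{4.5}$$

This proves the statements about $z_n$. Moving $c$ from $z_n$ to $z_n+z/u$ multiplies every $q_\pm(t)$ by $e^{-z+o(1)}$, which gives the limit of $\Lambda$. Fix $c=z_n+z/u$ from now on.

Write $Z=Z_0$, and let $r$ be its covariance function. Then $r(\tau)=0$ for $|\tau|\ge2$, $1-r(\tau)\sim C_j\tau^2/2$ at zero, and $|r'(\tau)|\le C_j|\tau|$. Since $w$ has compact support, $|r(\tau)|<1$ for $\tau\ne0$, and so $1-|r(\tau)|\ge\kappa\min(\tau^2,1)$.

The paths of $Z$ are absolutely continuous, and $Z'$ is stationary and continuous in mean square. By Jensen's inequality, $u\int_I|Z'|$ has bounded exponential moments of every order when $|I|=O(1/u)$. We also use, for $a,x\ge0$,

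$$\bar\Phi(a-x)\le e^{(a+1)x}\bar\Phi(a),\qquad\bar\Phi(a+x)\le e^{-ax}\bar\Phi(a).\tag{4.6}$$

Divide $[0,1/h]$ into cells $J_i$ of length $1/u$, the last possibly shorter. Let $\bar q_i=\max_\pm\max_{J_i}q_\pm$. Directly from (2.4), at any level $c$,

$$\kappa u^{-1}\sum_i\bar q_i\le\Lambda(c)\le Cu^{-1}\sum_i\bar q_i.\tag{4.7}$$

For an interval $I$, let $A_I^\pm$ be the event that $\pm(Z+\beta)>c$ somewhere in $I$, and let $A_I=A_I^+\cup A_I^-$. Let $\Lambda_I=\Lambda_I^++\Lambda_I^-$ be (2.4) with the maximum restricted to $I$.

*Step 1: one block.* Fix an integer $m$ and let $|I|\le m/u$. Let $t_0$ maximize $\beta$ on $I$, and put $a=c-\beta(t_0)\sim u$. For $t=t_0+\tau/u\in I$, define

$$\nu(\tau)=a\{\beta(t_0)-\beta(t)\}\ge0,\qquad\Delta(\tau)=Z(t)-r(\tau/u)Z(t_0).$$

Since $\Delta$ is independent of $Z(t_0)$,

$$P(A_I^+)=E\bar\Phi(a-\Xi/a),\qquad\Xi=\max_\tau\frac{a\Delta(\tau)-a^2\{1-r(\tau/u)\}-\nu(\tau)}{r(\tau/u)}.$$

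Here $0\le\Xi\le2a\|\Delta\|$, so $\Xi$ has bounded exponential moments. Uniformly in $\tau$, we have $a\Delta(\tau)-\tau Z'(t_0)\to0$ in probability and $\log\{q_+(t_0)/q_+(t)\}=\{1+o(1)\}\nu(\tau)$. Put

$$\Xi'=\max_\tau\big[\tau Z'(t_0)-C_j\tau^2/2+\log\{q_+(t)/q_+(t_0)\}\big].$$

Both maxima are nonnegative, so both are attained where $\nu=O_P(1)$. Hence $\Xi-\Xi'\to0$ in probability. By (4.6) and uniform integrability, $P(A_I^+)\sim\bar\Phi(a)Ee^{\Xi'}$.

Write this expectation as an integral over $Z'(t_0)\sim N(0,C_j)$, substitute $Z'(t_0)=C_ju(t''-t_0)$, and complete the square. The result is $P(A_I^+)\sim\Lambda_I^+$. The other sign is symmetric. The event $A_I^+\cap A_I^-$ forces $\int_I|Z'|\ge u$, which has probability $O(e^{-u^2})=o(\Lambda_I)$. Thus $P(A_I)\sim\Lambda_I$, uniformly in $I$.

*Step 2: two cells.* We claim that, for $1\le d=|i-i'|\le3u$,

$$P(A_{J_i}\cap A_{J_{i'}})\le Ce^{-\kappa d^2}(\bar q_i+\bar q_{i'})/u.\tag{4.8}$$

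Fix the signs $\sigma,\sigma'$ of the two exceedances. Let $t_i,t_{i'}$ be the left endpoints of the cells, and put

$$S=\sigma Z(t_i)+\sigma'Z(t_{i'}),\qquad O=\int_{J_i\cup J_{i'}}|Z'|,\qquad a=c-\max_{J_i\cup J_{i'}}|\beta|.$$

The event implies $S+O>2a$. Let $\varsigma^2=\operatorname{Var}S$.

If $\varsigma^2\le2$, the probability is at most $P(S>1.8u)+P(O>0.1u)\le Ce^{-0.8u^2}$. This suffices, because $\bar q_i\ge e^{-0.51u^2}$.

If $\varsigma^2>2$, regress $Z'$ on $S$. On the two cells the regression coefficient is at most $Cd/u$ in absolute value. Hence $O\le Cdu^{-2}|S|+\tilde O$, where $\tilde O$ is independent of $S$ and $u\tilde O$ has bounded exponential moments. The event then implies $|S|>2a-\tilde O-Cd/u$. By (4.6), its probability is at most $Ce^{Cd}\bar\Phi(2a/\varsigma)$. Since $\varsigma^2\le4-\kappa d^2/u^2$, this is at most $Ce^{Cd-\kappa d^2}\bar\Phi(a)$, and (4.8) follows.

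*Step 3: summation.* Group the cells into blocks $I$ of $m$ consecutive cells, allowing shorter blocks at the ends. There are $m$ possible offsets. Two cells at index distance $d$ fall in different blocks for at most $d$ of them. By (4.7), for some offset the sum of the right side of (4.8) over all pairs of cells in different blocks is at most $C\Lambda(c)/m$. Use this offset.

For nonnegative numbers, $\sum g_I-\max g_I\le\sum_{I<I'}\min(g_I,g_{I'})$. For each sign, the minimum of the integrands belonging to two cells has an integral bounded by the right side of (4.8), for every $d\ge1$. Therefore

$$0\le\sum_I\Lambda_I-\Lambda(c)\le C\Lambda(c)/m.$$

Call two blocks neighbors if their distance is at most 2. Then $b_2\le C\Lambda(c)/m$ by (4.8). Also $b_1\to0$, because $\max P(A_I)\le h^{1-o(1)}$ and each block has $O(u)$ neighbors. The Poisson approximation and Step 1 give

$$\limsup_n|P(\|Z+\beta\|\le c)-e^{-\Lambda(c)}|\le Ce^{-z}/m.$$

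Let $m\to\infty$. □

**Proof of Theorem 2.1.** By (2.2), $\|\beta_0\|=o(u)$. Apply Lemmas 2.1 and 2.2 along an arbitrary sequence of curves in the ball. □

By monotonicity in $c$, the same argument shows that

$$\sup_{u/2\le c\le2u}|F_{n,\theta}(c)-e^{-\Lambda(c)}|\to0\tag{4.9}$$

uniformly over $\Sigma(s,L_n)$, whenever $L_n$ is bounded and $M_n=o(u)$.

In the next proof and in that of Theorem 2.3, $\vartheta_0$ is an interior point of $\Theta_0$. We also fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $\int\varphi=0$. Put

$$b_\varphi(t)=\int K_{jp}(v)\varphi(t+v)\,dv-\varphi^{(j)}(t)/j!.$$

This function is supported in $[-1,2]$. It is not identically zero, since its Fourier transform is a product of two nonzero entire functions. We scale $\varphi$ so that $\|b_\varphi\|=1$.

**Proof of Corollary 2.1.** Part (i) follows from (4.5), because $u\|\beta_0\|\to0$.

For (ii), let $\mu=\min\{1,\kappa L(nh^{2s+1})^{1/2}\}$, so that $u\mu\to\infty$. Take

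$$\theta_n(x)=\vartheta_0+\mu(nh)^{-1/2}\sum_{i\in\mathbb Z}\varphi(x/h-3i).$$

For small $\kappa$, this curve lies in a ball with $L_n\le L$ and $M_n=O(1)$. On a fixed proportion of the cells, $|\beta_0|$ exceeds a constant multiple of $\mu$. By (4.7), $\Lambda(z_{nj}+z/u)\to\infty$ for every $z$. Now use (4.9). □

**Proof of Lemma 2.3.** A *rule* is a finite family of polynomials in values of $y$ that are nonnegative and have sum at most one for every $y\in\mathcal H$. The sum is called its *mass*. We read the polynomials as the probabilities of the outcomes of an experiment, which may also return nothing. If a rule is followed by another rule chosen according to its outcome, the result is a rule, and the degrees add.

*Step 1: measurement.* Let $x$ be a linear function of values of $y$, with $|x|\le A$ on $\mathcal H$. For $0<\delta\le A$ and $0<\eta<1$, there is a rule of mass one and degree at most $CA/(\delta\eta^{1/2})$ whose outcome $\hat x$ satisfies $|\hat x-x|\le\delta$ with probability at least $1-\eta$.

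To construct it, let $\mathcal J(\phi)$ be the Jackson density on the circle, proportional to $\{\sin(d\phi/2)/\sin(\phi/2)\}^4$. It is a trigonometric polynomial of degree $2d-2$, and its second moment is at most $C/d^2$. Write $x=A\cos\phi$, and draw $\phi'\in[0,\pi]$ with density $\mathcal J(\phi'-\phi)+\mathcal J(\phi'+\phi)$. This density is even in $\phi$, so it is a polynomial in $x$. Let $\hat x$ be $A\cos\phi'$, rounded to the nearest multiple of $\delta$. Chebyshev's inequality proves the claim.

*Step 2: a recursive search.* Let $y_0,\dots,y_{N-1}$, with $N=10^{\bar m}$, be rescaled values of $y$ such that $|y_i-y_{i'}|\le|i-i'|^{\gamma_*}$ on $\mathcal H$. For a small $\eta'>0$, put

$$\delta_m=\frac1{6m^2},\qquad e_m=3\sum_{i=1}^m\delta_i<1,\qquad\eta_m=\eta'(0.8)^m,\qquad\sigma_m=\tfrac12(0.9)^m.$$

Starting from $\ell_0=1/8$, define

$$\mu_m=(1-\eta_m)^2(\ell_{m-1}-9\eta_{m-1})/10,\qquad\ell_m=(1-\sigma_m)\mu_m(3-4\mu_m)^2.$$

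Then $\ell_m$ equals $0.9(\ell_{m-1}-9\eta_{m-1})$ times a factor that lies in $[1/2,1]$ and is $1-O(0.9^m)$. The product of these factors is bounded away from zero, and $\sum_m\eta_m/0.9^m=9\eta'$. For small $\eta'$, induction therefore gives

$$\kappa(0.9)^m\le\ell_m\le\sigma_m/4,$$

with an absolute constant $\kappa$.

For a block $S$ of $10^m$ consecutive indices, write $x_i=y_i-y_{\min S}$. For each real $\tau$ we construct a rule $\Pi(S,\tau)$, with outcomes in $S$, such that

(i) its mass is at least $\ell_m$ if $\max_Sx_i\ge\tau+e_m$;

(ii) it returns an index with $x_i<\tau-e_m$ with probability at most $9\eta_m$.

For $m=0$, return the single index if $\tau\le0$, and nothing otherwise. For $m\ge1$, first form the following preliminary rule, in which measurements have precision $\delta_m$ and error probability $\eta_m$.

1. Choose one of the ten sub-blocks $S'$ uniformly.
2. Measure $x_{\min S'}$, with result $\hat x$.
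3. Run $\Pi(S',\tau-\hat x)$.
4. If this returns $i$, measure $x_i$, and keep $i$ only if the result is at least $\tau-e_{m-1}-2\delta_m$.

Let $\mu$ be the mass of the preliminary rule, which is a polynomial in $y$. Define $\Pi(S,\tau)$ by multiplying all the preliminary probabilities by

$$(1-\sigma_m)(3-4\mu)^2+\sigma_m.$$

This factor lies in $[0,9]$. The result is a rule, because $\mu(3-4\mu)^2=\sin^2(3\arcsin\mu^{1/2})\le1$.

An index with $x_i<\tau-e_m$ passes stage 4 with probability at most $\eta_m$. This proves (ii).

For (i), suppose that $S'$ contains a maximizer and that the measurement in stage 2 is accurate. By the induction hypothesis, stage 3 returns an index with $x_i\ge\tau-e_{m-1}-\delta_m$ with probability at least $\ell_{m-1}-9\eta_{m-1}$. Such an index passes stage 4 with probability at least $1-\eta_m$. Hence $\mu\ge\mu_m$. If $\mu\le1/4$, the final mass is at least $\ell_m$, because $\mu(3-4\mu)^2$ increases on $[0,1/4]$. If $\mu>1/4$, it is at least $\sigma_m/4\ge\ell_m$.

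The quantities measured at level $m$ are bounded by $10^{0.41m}$, and $10^{0.41}/0.8^{1/2}<2.88$. The degrees therefore satisfy

$$D_m\le3D_{m-1}+C(\eta')^{-1/2}2.9^m,$$

so that $D_m\le C(\eta')^{-1/2}3^m$.

*Step 3: final amplification.* Given $0<\eta<1$, take $\eta'=\kappa\eta^2$ and $d=\lceil(\eta\ell_{\bar m})^{-1/2}\rceil$. The identity

$$\mathcal F(\sin^2\phi)=1-\{\sin(d\phi)/(d\sin\phi)\}^2$$

defines a polynomial of degree $d-1$. It maps $[0,1]$ into itself, with $\mathcal F(0)=0$ and $\mathcal F(\mu)\ge1-1/(d^2\mu)$. Markov's inequality for derivatives of polynomials gives $\mathcal F(\mu)\le d^2\mu$.

Multiply the rule for the whole index set by the polynomial $\mathcal F(\mu)/\mu$, where $\mu$ is now the mass of that rule. Write $x_i=y_i-y_0$. If $\max x_i\ge\tau+1$, the new rule has mass at least $1-\eta$. In all cases, it returns an index with $x_i<\tau-1$ with probability at most $9\eta_{\bar m}d^2\le\eta$. Its degree is at most

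$$dD_{\bar m}\le C\eta^{-3/2}(3/0.9^{1/2})^{\bar m}=C\eta^{-3/2}N^{1/2}.$$

*Step 4: locating the maximum.* Let $\delta\le H$, and suppose that a current point $v$ has gap $\max y-y(v)\le7\delta$. Take the smallest $N=10^{\bar m}$ with $HN^{-\gamma_*}\le\delta$, and put $y_i=y(i/N)/\delta$. The maximum of $y$ on this grid is within $\delta$ of $\max y$.

Measure $\{y(v)-y(0)\}/\delta$ with precision 1 and error probability $\eta$, obtaining $\hat x$. Run the rule of Step 3 with $\tau=\hat x+3$. Move to the point it returns, or stay at $v$ if it returns nothing.

Except with probability $3\eta$, any move increases $y$ by at least $\delta$, and a move is made if the gap is at least $6\delta$. The new gap is then at most $6\delta$. This rule has mass one and degree at most $C\eta^{-3/2}(H/\delta)^{1/(2\gamma_*)}$.

Start from $v=0$, where the gap is at most $H$. Apply the rule with

$$\delta=(\varepsilon/6)(7/6)^i,\qquad\eta=\varepsilon/\{6(i+1)^2\},\qquad i=i_0,i_0-1,\dots,0,$$

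where $i_0\ge0$ is the smallest index for which $7\delta\ge H$. The final gap is at most $\varepsilon$, except with probability less than $\varepsilon$. The grids are nested, and we take $\mathcal G$ to be the finest. The degrees add up to the stated bound, since $\sum_i(i+1)^3(6/7)^{i/(2\gamma_*)}<\infty$. □

**Proof of Theorem 2.2.** Put $d_l=\beta_{l-1}-\beta_l$ and $G_l=Z_{l-1}-Z_l$. By Lemma 2.1, with probability tending to one,

$$\hat{\mathbf d}=\mathbf d+\mathbf G+\mathbf e,\qquad\|\mathbf e\|\le2n^{-\epsilon}.$$

Let $y_\pm$ be the function $y$ of (2.7) formed from $\pm\mathbf d$. By (2.2) and (2.5), $y_\pm\in\mathcal H$ for large $n$. Also $\sum_ld_l=\beta_0-\beta_k$, and $u\|\beta_k\|\to0$. With $q_\pm$ formed from $\beta_0$, define

$$\tilde\Lambda(c)=\frac{C_j^{1/2}}{2\pi}\sum_\pm\int_1^{1/h-1}\sum_v\pi_v(y_\pm)e^{-\varpi(v)}q_\pm(t_v)\,dt.$$

On $[u/2,2u]$ this function is decreasing, and

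$$\tilde\Lambda(c)\ge h^{-1}e^{-c^2/2}n^{-o(1)}.\tag{4.10}$$

*Step 1: $\tilde\Lambda(c)\to2e^{-z}$ at $c=z_n(\theta)+z/u$.* Clearly $\tilde\Lambda\le\Lambda$. In (2.4), restricting $t$ to $[1,1/h-1]$ removes at most $h^{1-o(1)}$. Restricting the maximum to $|t'-t|\le R/u$ removes at most $Ce^{-\kappa R^2}u^{-1}\sum\bar q_i$, which tends to zero by (4.7).

Suppose that $y_+(v)\ge\max y_+-1/R$. Then, for every $v'\in[0,1]$,

$$u\{\beta_0(t_{v'})-\beta_0(t_v)\}\le\varpi(v')-\varpi(v)+o(1).$$

The difference $\log q_+(t_{v'})-\log q_+(t_v)$ equals the left side times $1+O\{(1+\bar M)/u\}$. Since $\varpi\le CR^2$, (2.6) gives

$$q_+(t_{v'})e^{-\varpi(v')}\le\{1+o(1)\}\,q_+(t_v)e^{-\varpi(v)}.$$

Such points $v$ carry weight at least $1-1/R$. The same holds for the other sign, so $\tilde\Lambda(c)-\Lambda(c)\to0$.

The bounds in the remaining steps are uniform in $c\in[u/2,2u]$ and in $t$.

*Step 2: Taylor error.* On the circle $|z|=2^{\gamma/2}$, (2.2) gives $|\sum z^ld_l|\le C\bar M$. By Cauchy's inequalities,

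$$\Big|Q_c(\pm\mathbf d(t))-\exp\Big[-\tfrac12\Big\{c\mp\sum_ld_l(t)\Big\}^2\Big]\Big|\le Ce^{-c^2/2+Cu\bar M}\,2^{-\gamma D/2}.$$

By (2.5), it follows that $Q_c(\pm\mathbf d(t))=\{1+o(1)\}q_\pm(t)$. Since the weights $\pi_v(y_\pm)$ are nonnegative,

$$\frac{C_j^{1/2}}{2\pi}\sum_\pm\int_1^{1/h-1}P_{c,t}(\pm\mathbf d)\,dt=\{1+o(1)\}\tilde\Lambda(c).\tag{4.11}$$

*Step 3: a second moment bound.* Let $\bar P$ be the supremum of $|P_{c,t}\{\pm(\mathbf d+\mathbf G)+\mathrm i\mathbf G^*+\mathbf e'\}|$ over complex $\mathbf e'$ with $\|\mathbf e'\|\le1$. We show that

$$E\bar P^2\le e^{-c^2}n^{o(1)}.\tag{4.12}$$

By (2.6), the $\pi_v$ have degree $D'=o(\log n/\log\log n)$, and $|\mathcal G|\le u^4$. Every real vector on $\mathcal G$ with norm at most $1/(2|\mathcal G|)$ extends to a member of $\mathcal H$. So $|\pi_v|\le1$ on that cube.

A univariate polynomial of degree $D'$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|z|)^{D'}$ at a complex point $z$. Applying this successively in the directions of the real and imaginary parts of a complex vector $y$ gives

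$$|\pi_v(y)|\le(1+8|\mathcal G|\,\|y\|)^{2D'}.$$

In our case, $\|y\|$ is at most $u^C$ plus twice the largest modulus of $2|\mathcal G|$ centered normal variables with variances at most $u^C$. This bound has $L^{8D'}$ norm at most $u^C$, with a larger $C$. The supremum of $|\pi_v|$ over $\mathbf e'$ thus has $L^4$ norm at most $u^{CD'}=n^{o(1)}$.

For $Q_c$, put $|x|_*=\sum_l2^{-l(j+1)}|x_l|$. Cauchy's inequalities on the circle $|z|=\varrho2^{-j-1}$, where $0<\varrho<1$, give

$$|Q_c(x)|\le2(2^{j+1}/\varrho)^D\,e^{-c^2/2}\exp(2u\varrho|x|_*+\varrho^2|x|_*^2/2).$$

In our case, $|x|_*\le u+|\mathbf G(t_v)|_*+|\mathbf G^*(t_v)|_*$. The standard deviation of $G_l$ is at most $2^{1+l(j+1/2)}$, so the last two terms have bounded sub-Gaussian norms.

For each small fixed $\varrho$, the bound on $|Q_c|$ therefore has $L^4$ norm at most $\exp\{-c^2/2+C\varrho u^2+o(u^2)\}$, where we used $D=o(u^2)$. Since $\varrho$ is arbitrary, the supremum of $|Q_c|$ has $L^4$ norm at most $e^{-c^2/2}n^{o(1)}$. Hölder's inequality and summation over $v$ prove (4.12).

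*Step 4: averaging.* The law of $\mathbf G+\mathrm i\mathbf G^*$ is invariant under multiplication by $e^{\mathrm i\phi}$. Every homogeneous polynomial of positive degree in its values thus has mean zero. It follows that

$$\Upsilon_t=E^*P_{c,t}\{\pm(\mathbf d+\mathbf G)+\mathrm i\mathbf G^*\}$$

has mean $P_{c,t}(\pm\mathbf d)$. Moreover, $\Upsilon_t$ and $\Upsilon_{t'}$ are independent when $|t-t'|>4$. By (4.10) and (4.12), the standard deviation of $\int\Upsilon_t\,dt$ is at most $h^{1/2}n^{o(1)}\tilde\Lambda(c)$.

By the Schwarz lemma, the error $\mathbf e$ changes the integrand by at most $4n^{-\epsilon}E^*\bar P$. The integral of this bound has mean at most $n^{-\epsilon+o(1)}\tilde\Lambda(c)$.

Only $O(u^3)$ values of $c$ enter the definition of $\hat z_n$. The inequalities of Chebyshev and Markov, a union bound and (4.11) give

$$\max_c|\hat\Lambda(c)/\tilde\Lambda(c)-1|\to0$$

in probability, the maximum being over those values. Now use Step 1 and the monotonicity of $\tilde\Lambda$. For every $z>0$, we obtain $|\hat z_n-z_n(\theta)|\le z/u+u^{-2}$ with probability tending to one. All bounds are uniform over the ball. The limit law follows from Theorem 2.1. □

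**Proof of Theorem 2.3.** Under (a), Theorems 2.1 and 2.2 give (b) and (c), with

$$\hat F_n(c)=\exp\{-2e^{-u(c-\hat z_n)}\},\qquad\hat c_n=\hat z_n+x_\alpha/u.$$

Suppose that (a) fails. Pass to a subsequence on which $nh^{2s+1}\ge\kappa r_n$, and fix $0<\varepsilon<\min(\alpha,1-\alpha)$. We shall find a radius $L$, levels $c_n$ and two priors on $\Sigma(s,L)$ with two properties.

* With prior probability tending to one, $F_{n,\theta}(c_n)\ge1-\varepsilon$ under the first prior and $F_{n,\theta}(c_n)\le\varepsilon$ under the second.
* The total variation distance between the two mixture distributions of the data stays away from one.

Under (b) or (c), the test based on $\hat F_n(c_n)>1/2$ or on $\hat c_n<c_n$ would distinguish the mixtures with errors tending to zero. This contradicts the second property.

*Case $\gamma>2/5$.* Here $r_n=\log n$ for large $n$. Let $V_0$ be the value of $V(1/2)$ for the constant curve $\vartheta_0$. For $3u\le\mu\le4u$, consider

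$$\theta(x)=\vartheta_0+\mu V_0^{1/2}(nh)^{-1/2}\varphi\{(x-1/2)/h\}.$$

These curves lie in balls with $M_n\le Cu$, so $L_n$ is bounded. By Lemma 2.1, with $t_0=1/(2h)$,

$$T_n=\|Z_0+\mu b_\varphi(\cdot-t_0)\|+o_P(1).$$

By Lemma 2.2, $\|Z_0\|\le2u$ with probability tending to one. Hence

$$|T_n-\mu|\le\max_{|t-t_0|\le2}|Z_0(t)|+o_P(1).$$

Choose a constant $\Delta$ such that $P(|T_n-\mu|\le\Delta)\ge1-\varepsilon$ for large $n$. Take point priors at $\mu=3u$ and $\mu=3u+3\Delta$, and let $c_n=3u+\Delta$.

By (R1) and the Cauchy–Schwarz inequality,

$$\int\{f^{1/2}(y;\vartheta)-f^{1/2}(y;\vartheta')\}^2\le C(\vartheta-\vartheta')^2.\tag{4.13}$$

The two laws of $(X,Y)$ are therefore at squared Hellinger distance $O(1/n)$. The Hellinger affinity of their $n$-fold products stays away from zero, so the total variation distance stays away from one.

*Case $\gamma\le2/5$.* Here $r_n=(\log n)^{5\gamma-1}(\log\log n)^{-4\gamma}$ for large $n$. Constants $a$ and $\eta\in(0,1/4)$ will be chosen below. Let $D_0=\lceil4\log n/\log\log n\rceil$, and let $N=C_\eta D_0^2$ with $C_\eta$ a large integer.

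Let $\mathcal E$ be the uniform distance on $[0,1]$ from $\xi\mapsto(1-\xi)^N$ to the polynomials of degree at most $D_0$. The best approximant is bounded by $3/2$, so by Markov's inequality its derivative is bounded by $3D_0^2$. Comparing the points $0$ and $A/N$ gives

$$2\mathcal E\ge1-e^{-A}-3A/C_\eta\ge1-\eta$$

for suitable $A$ and $C_\eta$. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $D_0$ such that $\int(1-\xi)^Nd(\nu_0-\nu_1)=2\mathcal E$. Consequently,

$$\int(1-\xi)^Nd\nu_0\ge1-\eta,\qquad\int(1-\xi)^Nd\nu_1\le\eta.\tag{4.14}$$

Split each full cell $J_i$ into $N$ slots of length $\delta=1/(uN)$, and denote the left endpoints of the slots by $t_m$. Under prior $\iota\in\{0,1\}$, draw $\xi$ from $\nu_\iota$ independently for each cell. Given $\xi$, attach independent Bernoulli$(\xi)$ variables $\omega_m$ to the slots of that cell. Set

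$$\theta(x)=\vartheta_0+\frac{a\,\delta^j}{u(nh)^{1/2}}\sum_m\omega_m\,\varphi\Big(\frac{x/h-t_m}\delta\Big).$$

These curves lie in balls with $M_n=Cau^{\gamma-1}N^\gamma\asymp r_n^{1/2}$. Thus $L_n$ is bounded and $M_n=o(u)$.

We first check the separation. Since $\bar K$ is Lipschitz and $\int\varphi^{(j)}=0$, (4.1) gives

$$u\beta_0(t)=-\frac a{j!\,V(ht)^{1/2}}\sum_m\omega_m\,\varphi^{(j)}\Big(\frac{t-t_m}\delta\Big)+O(\delta).$$

Call a cell occupied if one of its $\omega_m$ equals one. Then $u\max_{J_i}|\beta_0|$ lies in $[\kappa a,Ca]$ for occupied cells, and it is $o(1)$ for the others. By (4.7), $\Lambda(u+z/u)$ is comparable to $e^{-z}$ times the average over the cells of $\exp(u\max_{J_i}|\beta_0|)$.

By (4.14) and the law of large numbers, the proportion of occupied cells is at most $2\eta$ under the first prior and at least $1/2$ under the second, with probability tending to one. In these two cases, respectively,

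$$\Lambda(u+z/u)\le Ce^{-z}(1+2\eta e^{Ca}),\qquad\Lambda(u+z/u)\ge\kappa e^{-z+\kappa a}.$$

The constants here do not depend on $z$, $a$ or $\eta$. Choose $z$ large, then $a$ large, and then $\eta$ small. By (4.9), the first property holds with $c_n=u+z/u$.

It remains to compare the mixtures. Condition on the design. A cell corresponds to an interval of length $h/u$ for the covariate, so with probability tending to one every cell contains at most $nh$ design points.

Let $P_m^0$ and $P_m^1$ be the laws of the responses in slot $m$ when $\omega_m=0$ and $\omega_m=1$. Put

$$\bar P_m=(P_m^0+P_m^1)/2,\qquad\chi_m=d(P_m^1-P_m^0)/(2\,d\bar P_m).$$

Under $\bigotimes\bar P_m$, the $\chi_m$ are independent and centered. Moreover, $E\chi_m^2\le\int\{(dP_m^1)^{1/2}-(dP_m^0)^{1/2}\}^2$. By (4.13) and the subadditivity of squared Hellinger distance, the sum of $E\chi_m^2$ over one cell is at most $Ca^2/u^2\le1$.

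Under prior $\iota$, the responses of that cell have density

$$\int\prod_m\{1+(2\xi-1)\chi_m\}\,d\nu_\iota(\xi)=\sum_{d=0}^N\mathcal S_d\int(2\xi-1)^d\,d\nu_\iota(\xi),$$

where $\mathcal S_d$ is the elementary symmetric polynomial of degree $d$ in the $\chi_m$. The $\mathcal S_d$ are orthogonal, with $E\mathcal S_d^2\le1/d!$. The terms with $d\le D_0$ are the same for both priors. The $L^1$ distance between the two densities is thus at most

$$\Big(4\sum_{d>D_0}1/d!\Big)^{1/2}=n^{-2+o(1)}.$$

The cells are independent, and there are at most $n$ of them. The total variation distance between the two mixtures therefore tends to zero. □

**Proof of Theorem 3.1.** Lemma 2.1 was proved under (R1′) and (R2′). The proofs of Theorems 2.1 and 2.2 use the model only through (2.2) and (2.3), so they apply to each component. □
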